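\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbf e}
\newcommand{\NRS}{N_{\mathrm{RS}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Keeping Many Evaders in the Conic Fields of View of a Team of Pursuers: Critical Speed and Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many omnidirectional evaders of speed $\nu$ can be kept in view for ever, from a suitable initial state, by $m$ pursuers in the plane. Each pursuer has unit speed, unit turn rate and a closed, unbounded conic field of view of half-angle $0<\alpha<\pi/2$. For holonomic pursuers we find, for every $m$ and $\alpha$, the critical speed up to which this number, the capacity, is infinite. It equals $\sin m\alpha$ if $m\alpha\le\pi/2$, equals $\sin\alpha/\sin(\pi/m-\alpha)$ if $\pi/2\le m\alpha<\pi$, and is infinite otherwise. When $m\alpha\ge\pi/2$ the critical speed is the same for Reeds--Shepp cars, which attain it by reversing in straight lines. For $m\ge2$ holonomic pursuers, $\nu\le1$ and $\alpha$ small in terms of $m$ and $\nu$, the capacity is exactly $2m-2$. The pursuers line up with pairs of evaders and exchange the pairs that become small, and one more evader defeats every strategy. Reeds--Shepp cars still hold $2m-4$ evaders if $\nu\le1/(4m)$. For $\nu>1$ and $\alpha\le\pi/(2m+2)$, the capacity of either kind of team is $m-1$ or $m$; for $m\ge2$ we do not decide which.
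\end{abstract}

\section{Introduction}\label{sec:intro}
A camera that follows one intruder has to point in the right direction, but a camera that follows two must also stand in the right place. \citet{ruiz2026a,ruiz2026b} solved the game between one omnidirectional evader and one Reeds--Shepp car \citep{reeds1990} carrying an unbounded forward cone of half-angle $\alpha$. Two values of the speed ratio $\nu$ govern that game. Up to $\nu=\sin\alpha$ the car keeps the evader in view just by backing away. Up to $\nu=1$ it does so from suitable states by also turning toward the evader. A faster evader always escapes, and \citet{ruiz2026b} gives the exact time it needs. The first of these strategies ignores the evader's position and would work against a crowd, whereas the second serves one particular evader. This raises the question of what becomes of the two thresholds when both sides are teams.

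This paper studies the game of kind \citep{isaacs1965} in which $m$ pursuers must keep each of $n$ evaders in at least one cone at all times. We call the largest $n$ that they can manage their \emph{capacity}. The surveillance--evasion games with circular and conic detection regions \citep{dobbie1966,lewin1975,lewin1979,ruiz2026c} have one player on each side, and their recent extensions to two pursuers \citep{braun2026,rubio2026} have one evader and circular regions. Observation of many moving targets by many robots is a standard task in robotics \citep{parker2002}, where the usual aim is good average coverage. The static counterpart of our question is the floodlight problem \citep{bose1997}. We know of no earlier determination of the capacity for several evaders.

Teams bring three new effects. Cones with different apexes can be combined to cover the whole set that the evaders can reach. A pursuer that lines up with two evaders sees both, however narrow its cone. Finally, an idle pursuer can take over the task of another, although its bounded turn rate makes each handover take time.

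\paragraph{Contributions} We consider Reeds--Shepp pursuers and \emph{holonomic} pursuers, whose direction of travel is independent of their heading. Both have unit speed and unit turn rate, and $0<\alpha<\pi/2$. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item For every $m$ and $\alpha$ we give in closed form the critical speed up to which a holonomic team has infinite capacity (Theorem~\ref{thm:critical}). It is also the critical speed of Reeds--Shepp cars if $m\alpha\ge\pi/2$ or $m=1$. For instance, three cars with $\alpha=45^\circ$ hold any number of evaders that are $2.7$ times as fast as they are, although their cones never cover the plane.
\item A single pursuer of either kind has capacity $\infty$, $1$ or $0$ according as $\nu\le\sin\alpha$, $\sin\alpha<\nu\le1$ or $\nu>1$ (Proposition~\ref{prop:one}). Thus a second evader lowers the threshold from $1$ all the way to $\sin\alpha$.
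\item Either kind of team holds $m-1$ evaders of any speed. If $\nu>1$ and $\alpha\le\pi/(2m+2)$, it cannot hold $m+1$ (Theorem~\ref{thm:fast}). The case of exactly $m\ge2$ faster evaders remains open.
\item If $m\ge2$ and $\nu\le1$, a holonomic team holds $2m-2$ evaders for every $\alpha>0$. If also $\alpha\le\alpha_0(m,\nu)$, then $2m-1$ evaders defeat it from every initial state, so the capacity is exactly $2m-2$ (Theorem~\ref{thm:capacity}). At $\nu=1$ the holding strategy uses the convention that the apex belongs to the cone.
\item If $m\ge3$ and $\nu\le1/(4m)$, Reeds--Shepp cars hold $2m-4$ evaders for every $\alpha>0$, although they cannot move sideways (Theorem~\ref{thm:RS}).
\end{enumerate}
The state space has dimension $3m+2n$, and we do not use characteristics. Result (i) reduces to two covering inequalities. In (iv), the pursuers group the evaders into well-separated clusters and pass the clusters to one another along a chain. The evaders first load the team so fully that no handover is possible, and then attack one pursuer.

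Section~\ref{sec:setting} states the game and Section~\ref{sec:cone} bounds what one cone can cover. Section~\ref{sec:critical} finds the critical speed. Sections~\ref{sec:fast} and~\ref{sec:slow} treat faster evaders and slower or equally fast ones, and Section~\ref{sec:RS} compares the two kinds of pursuer.

\section{Formulation and results for one evader}\label{sec:setting}
We use the normalized units of \citet{ruiz2026b}, but work in the global frame.Write $\e(\theta)=(\cos\theta,\sin\theta)$. There are $m$ pursuers, with positions $P_j$ and headings $\theta_j$, and $n$ evaders, whose speeds are at most $\nu>0$. A holonomic pursuer obeys
\begin{equation}\label{eq:hol}
\|\dot P_j\|\le1,\qquad|\dot\theta_j|\le1,
\end{equation}
and a Reeds--Shepp pursuer obeys the stronger constraints
\begin{equation}\label{eq:rs}
\dot P_j=v_j\,\e(\theta_j),\qquad|\dot\theta_j|\le|v_j|\le1 .
\end{equation}
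Pursuer $j$ \emph{sees} a point $z$ if $z=P_j$ or the angle between $z-P_j$ and $\e(\theta_j)$ is at most $\alpha$. Its \emph{axis} is the line through $P_j$ along $\e(\theta_j)$. The players are points, which may coincide and do not hide one another. We often use two facts. A point seen at distance $d$ lies within $\alpha d$ of the axis. The set of times at which a given pursuer sees a given evader is closed.

\paragraph{Capacity} Controls are measurable, and the pursuers jointly use a nonanticipative strategy \citep{elliott1972}. The team \emph{holds} $n$ evaders if there are an initial state and a strategy such that, whatever the evaders do, every evader is seen by some pursuer at every time $t\ge0$. The \emph{capacity} is the supremum of these $n$. We write it $N=N(m,\nu,\alpha)$ under~\eqref{eq:hol} and $\NRS$ under~\eqref{eq:rs}. Clearly $\NRS\le N$, and both are nonincreasing in $\nu$.

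Our upper bounds hold from every initial state. In their proofs the evaders run finitely many open-loop motions in succession. Each motion is chosen from the state at its start, and ends at a prescribed time or when a continuous function of the state first vanishes. The response of a nonanticipative strategy up to that time does not depend on what follows, so the play is well defined piece by piece.

\paragraph{Aiming and guarding} While an evader is at distance at least $2(1+\nu)$ from a pursuer, its bearing turns at rate at most $1/2$. By turning toward it at full rate, the shorter way round, the pursuer \emph{aims} at it within time $2\pi$, and can then stay aimed.

A pursuer \emph{can guard} a set $X$ of evaders during a time interval if, throughout, all members of $X$ are at distance at least $2(1+\nu)$ and any two of their bearings differ by at most $\alpha$. It \emph{guards} $X$ if it is also aimed at a member of $X$. It then sees all of $X$. It continues to do so while turning from one member to another, because its heading stays between their bearings.

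\paragraph{Pivoting} A Reeds--Shepp pursuer can follow any heading with $|\dot\theta|\le1$ while remaining within distance $1$ of its starting point for ever. For $i=1,2,\dots$, let it use $v=1$ and then $v=-1$, each for a time $1/(2i)$. The $i$th pair of arcs displaces it by at most $1/(4i^2)$, and $\frac12+\sum_i1/(4i^2)<1$. We call this \emph{pivoting}.

\paragraph{Known results used here} One Reeds--Shepp pursuer holds one evader if and only if $\nu\le1$ \citep[Proposition~3]{ruiz2026a}. Hence $\NRS\ge m$ for $\nu\le1$.

\section{What one cone can cover}\label{sec:cone}
In this section a cone is closed and has half-angle $\alpha$, and all discs and circles are centred at the origin.

\subsection{A disc smaller than the region of apexes}
The first lemma is an angular form of the plank theorem \citep{tarski1932,bang1951}, and its proof is the classical measure argument for planks covering a disc. We recall an inequality of this kind from a recent preprint of Bakaev and Yehudayoff, a reference that we have not verified. We claim no novelty for the lemma.

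\begin{lemma}[Covering a disc]\label{lem:disc}
Let $0<r<1$. If $m$ cones with apexes in the closed unit disc cover the disc of radius $r$, then $m\alpha\ge\arcsin r$.
\end{lemma}
\begin{proof}
Give the disc of radius $r$ the density
\[
w(z)=\frac{\sqrt{1-r^2}}{\pi\,(1-\|z\|^2)\sqrt{r^2-\|z\|^2}} .
\]
On a line at distance $p<r$ from the origin, let $s$ be arc length from the nearest point, and put $a=\sqrt{1-p^2}$ and $b=\sqrt{r^2-p^2}$. Substituting $s=b\sin\phi$,
\[
\int w\,ds=\frac{\sqrt{1-r^2}}{\pi}\int_{-\pi/2}^{\pi/2}\frac{d\phi}{a^2-b^2\sin^2\phi}=\frac1a .
\]
The total mass is therefore $\int_{-r}^r(1-p^2)^{-1/2}dp=2\arcsin r$.

An apex on this line has coordinate $s_0\in[-a,a]$. Since $w$ is even in $s$,
\[
\int(s-s_0)_+\,w\,ds\le\int(s+a)\,w\,ds=1 .
\]
Integration in polar coordinates about the apex shows that each cone has mass at most $2\alpha$.
\end{proof}

\subsection{A circle larger than the region of apexes}
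For $r\ge1$ let
\begin{equation}\label{eq:beta}
\beta(r)=\alpha+\arcsin\frac{\sin\alpha}{r}.
\end{equation}
This function decreases continuously from $2\alpha$ toward $\alpha$.

\begin{lemma}[Covering an arc]\label{lem:arc}
\begin{enumerate}[label=(\alph*)]
\item If $r>1$, a cone with apex in the closed unit disc meets the circle of radius $r$ in an arc of central angle at most $2\beta(r)$.
\item If $r\ge1$, the cone with apex $-\e(\theta)$ and heading $\theta$ contains the sector of the disc of radius $r$ with polar angles in $[\theta-\beta(r),\theta+\beta(r)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rotate so that the apex is $(-\mu r,0)$, with $0\le\mu\le1/r<1$. The ray from the apex in direction $\psi$ meets the circle at polar angle $\Theta(\psi)=\psi+\arcsin(\mu\sin\psi)$. The derivative
\[
\Theta'(\psi)=1+\frac{\mu\cos\psi}{\sqrt{1-\mu^2+\mu^2\cos^2\psi}}
\]
is positive and is a nondecreasing function of $\cos\psi$. Its integral over an interval of length $2\alpha$ is thus largest for $[-\alpha,\alpha]$, where it equals $2\Theta(\alpha)\le2\beta(r)$. This proves (a).

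For $\mu=1/r$ and heading $0$ the arc is exactly $[-\beta(r),\beta(r)]$. The cone is convex and contains the origin, so it contains the sector. The case $r=1$ follows by taking a limit.
\end{proof}

\subsection{Short times}
A distant pursuer is slow to change its line of sight because its speed is bounded, and a nearby pursuer because its turn rate is bounded. One statement covers both cases.

\begin{lemma}[Slow change of heading]\label{lem:slow}
Consider a pursuer with position $P$, a point $O$, a time $t_0$ and $0<\eps\le1/4$. Put $\varrho=\max\{1,\|P(t_0)-O\|\}$. There is a direction, determined by the state at $t_0$, with the following property. Whenever $t_0\le t\le t_0+\eps\varrho$ and the pursuer sees a point within $\eps\varrho$ of $O$, its heading is within $\alpha+\pi\eps$ of that direction.
\end{lemma}
\begin{proof}
If $\varrho=1$, take the heading at $t_0$, which changes by at most $\eps$. Otherwise take the direction of $O-P(t_0)$. This vector has length $\varrho$, and it differs by at most $2\eps\varrho$ from the vector from $P(t)$ to the point seen. The angle between the two is at most $\arcsin2\eps\le\pi\eps$.
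\end{proof}

\section{The critical speed}\label{sec:critical}
Define
\begin{equation}\label{eq:nuc}
\nu_c(m,\alpha)=
\begin{cases}
\sin m\alpha,& m\alpha\le\pi/2,\\[3pt]
\dfrac{\sin\alpha}{\sin(\pi/m-\alpha)},&\pi/2\le m\alpha<\pi,\\[8pt]
+\infty,& m\alpha\ge\pi .
\end{cases}
\end{equation}
The first two expressions both equal $1$ at $m\alpha=\pi/2$. For $m\alpha\ge\pi/2$ and $\nu\ge1$, the inequality $\nu\le\nu_c$ is equivalent to $\beta(\nu)\ge\pi/m$.

\begin{theorem}[Critical speed]\label{thm:critical}
For every $m\ge1$ and $0<\alpha<\pi/2$, $N=\infty$ if and only if $\nu\le\nu_c(m,\alpha)$. If $m\alpha\ge\pi/2$ or $m=1$, the same holds for $\NRS$. In these cases infinite capacity is attained by open-loop motion along straight lines.
\end{theorem}
\begin{proof}
\emph{The pursuers.} Let $\nu\le\nu_c$. Let any number of evaders start in the disc of radius $\nu t_0$, so that at time $t$ they lie in the disc of radius $\nu(t+t_0)$.

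If $m\alpha<\pi/2$, keep all pursuers at $-(t+t_0)\e(0)$, with fixed headings chosen so that their cones form one cone of half-angle $m\alpha$ about $\e(0)$. That cone contains the disc of radius $(t+t_0)\sin m\alpha$. For $m=1$ this motion is straight reversal.

If $m\alpha\ge\pi/2$, let $\theta_j=2\pi j/m$ and $P_j=-(t+t_0)\e(\theta_j)$. Every pursuer then reverses in a straight line, which satisfies~\eqref{eq:rs}. With $r=\max\{\nu,1\}$ we have $\beta(r)\ge\pi/m$. By Lemma~\ref{lem:arc}(b), the cones cover the disc of radius $r(t+t_0)$.

\emph{The evaders.} Let $\nu>\nu_c$. The evaders first meet at one point, which we take as the origin, at a time that we call $0$. They then follow the paths $tz$, where $z$ ranges over a finite set $F$ in the disc of radius $\nu$. For any $R>1$, all pursuers are within $Rt$ of the origin once $t$ is large. It therefore suffices to find $R>1$ and $F$ such that no $m$ cones with apexes in the disc of radius $R$ cover $F$.

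If $m\alpha<\pi/2$, we may assume $\sin m\alpha<\nu\le1$. Choose $R>1$ with $\nu/R>\sin m\alpha$. By Lemma~\ref{lem:disc}, each arrangement of the cones misses a point of the disc of radius $\nu$, and nearby arrangements miss the same point. The set of arrangements is compact, so finitely many such points form a suitable $F$.

If $m\alpha\ge\pi/2$, then $\nu>1$ and $\beta(\nu)<\pi/m$, and the rest of the argument uses only these two inequalities. Let
\begin{equation}\label{eq:k}
k=1+\Bigl\lfloor\frac{\beta(\nu)}{\pi-m\beta(\nu)}\Bigr\rfloor,\qquad\text{so that}\qquad\beta(\nu)<\frac{k\pi}{mk+1}.
\end{equation}
Choose $1<R<\nu$ such that $\beta(\nu/R)$ satisfies the same strict inequality. Let $F$ consist of $mk+1$ equally spaced points on the circle of radius $\nu$. By Lemma~\ref{lem:arc}(a), each cone contains at most $k$ of them.
\end{proof}

For example, two cars with $\alpha\ge45^\circ$ have $\nu_c=\tan\alpha$, and three cars with $\alpha=45^\circ$ have $\nu_c=1+\sqrt3$. The number of evaders used in the proof may grow as $\nu\downarrow\nu_c$. Against one pursuer, two evaders that react to it are enough.

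\begin{proposition}[One pursuer]\label{prop:one}
Let $m=1$. Then $N=\NRS$, and the common value is $\infty$ for $\nu\le\sin\alpha$, $1$ for $\sin\alpha<\nu\le1$, and $0$ for $\nu>1$.
\end{proposition}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:critical} and Section~\ref{sec:setting}.

For the upper bounds, let a target point move at speed at most $\mu$, where $\mu\le1$ and $\mu<\nu$. At each multiple of a period $h$, let an evader head for the current position of the target. The distances at successive sampling times satisfy $d'\le(d-\nu h)_++\mu h$, so they are at most $h$ from some time on.

Let $\nu>\sin\alpha$. Choose $\alpha'\in(\alpha,\pi/2)$ with $\sin\alpha'<\nu$, and put $\tau=\alpha'-\alpha$. In complex notation, let two evaders $E_\pm$ follow the targets
\[
Q_\pm=(1-e^{\pm i\alpha'}\cos\alpha')\,P .
\]
These move at speed at most $\sin\alpha'$, lie at distance $\|P\|\cos\alpha'$ from $P$, and subtend the angle $2\alpha'$ there. Wait until both evaders are within $h$ of their targets. If $\|P\|\cos\alpha'\sin\tau>h$, the evaders subtend more than $2\alpha$, and one of them is unseen.

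Otherwise both are within $O(h)$ of $P$. For a further time $\tau$, the field of view lies in the cone with apex $P(t)$, the present heading and half-angle $\alpha'$. The outward unit normals $\mathbf n_\pm$ of its edges satisfy $\|\mathbf n_++\mathbf n_-\|=2\sin\alpha'$. Let $E_\pm$ run along $\mathbf n_\pm$ for the time $\tau$. At the end,
\[
\mathbf n_+\cdot(E_+-P)+\mathbf n_-\cdot(E_--P)\ge2(\nu-\sin\alpha')\tau-O(h).
\]
This is positive for small $h$, so one evader is unseen.

If $\nu>1$, one evader follows the target $P$ until it is within $h$. It then runs against the present heading for the time $\tau=\pi/2-\alpha$. Meanwhile the field of view stays in the half-plane ahead of $P(t)$ in that heading. The evader has left this half-plane if $h<(\nu-1)\tau$.
\end{proof}

\section{Faster evaders}\label{sec:fast}
In \citet{ruiz2026b} a distant faster evader wins by running at its pursuer. One idle pursuer removes this threat for a whole team.

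\begin{theorem}[Capacity for $\nu>1$]\label{thm:fast}
Let $\nu>1$. If $\beta(\nu)\ge\pi/m$, then $\NRS=N=\infty$. Otherwise, with $k$ given by~\eqref{eq:k},
\[
m-1\le\NRS\le N\le mk .
\]
In particular, both capacities lie in $\{m-1,m\}$ if $\beta(\nu)<\pi/(m+1)$. This condition holds for every $\nu>1$ when $\alpha\le\pi/(2m+2)$.
\end{theorem}
\begin{proof}
Since $\beta(\nu)<2\alpha$, the inequality $\beta(\nu)\ge\pi/m$ implies $m\alpha>\pi/2$, and Theorem~\ref{thm:critical} applies. The bound $N\le mk$ was obtained in the proof of that theorem, and $k=1$ if $\beta(\nu)<\pi/(m+1)$.

For the lower bound, let $m\ge2$ and $R=2\pi m\nu+2\nu+5$. The cars pivot about fixed points whose mutual distances are at least $2R$. Each of $m-1$ evaders starts at distance at least $R$ from all cars and is guarded by its own car, so one car is idle.

Divide time into slots of length $2\pi$ and give them to the evaders in cyclic order. At the start of its slot, an evader is at distance at least $R-1$ from its guard or from the idle car. In the first case nothing changes. In the second, the idle car aims at the evader during the slot, and the former guard becomes idle at the end of it.

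The car so chosen has to be able to guard the evader until the end of that evader's next slot, that is, for a time $2\pi m$. During this time their distance is at least $R-3-2\pi m\nu=2(1+\nu)$, as required.
\end{proof}

\section{Slower or equally fast evaders}\label{sec:slow}
Throughout this section $0<\nu\le1$, $m\ge2$, and the pursuers are holonomic.

\subsection{Escorts and clusters}
Let $n=2m-2$ evaders start at the origin. Group them once and for all into pairs $\{A_j,B_j\}$, $1\le j\le m-1$. Pursuer $j$ is the \emph{escort} of pair $j$, and pursuer $m$ is the \emph{lookout}. They keep the positions
\begin{equation}\label{eq:pos}
P_j=A_j+\lambda(A_j-B_j),\qquad P_m=-(R+\nu t)\,\e(0),\qquad\lambda=\min\Bigl\{1,\frac{1-\nu}{4\nu}\Bigr\}.
\end{equation}
Their speeds are at most $(1+2\lambda)\nu\le1$, and the lookout stays at distance at least $R$ from every evader. Only the headings remain to be chosen.

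An escort aimed at $B_j$ also sees $A_j$. It cannot stay aimed when its pair shrinks, because $B_j-A_j$ may then turn arbitrarily fast. The lookout cannot take over all the small pairs, since they may be far apart. We therefore let the escorts of small pairs watch one another's pairs.

Fix a period $T\ge1$ and put
\begin{equation}\label{eq:scales}
\Lambda=4+\frac\pi\alpha,\qquad\ell_0=4T,\qquad R=\ell_0\Lambda^{n^2+1}.
\end{equation}
At each time $qT$, $q=0,1,\dots$, let $\ell$ be the smallest number $\ell_0\Lambda^i$, $i\ge0$, such that no distance between two evaders lies in $(\ell,\Lambda\ell]$. There are fewer than $n^2$ distances, so $i\le n^2$. Since $\Lambda>2$, being within distance $\ell$ is an equivalence relation. Its classes are the \emph{clusters}, and they form a partition $\Pi_q$ of the evaders.

A pair is \emph{tight} if it lies in one cluster, and \emph{loose} otherwise. The escort of a tight pair is a \emph{resident} of that cluster. A cluster with a resident is \emph{occupied}.

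\begin{lemma}[Clusters]\label{lem:clusters}
The partition $\Pi_q$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item During $[qT,(q+2)T]$ the lookout can guard every cluster, and a resident of one cluster can guard every other cluster.
\item During the same interval the escort of a loose pair can aim at $B_j$, and it then sees both members of the pair.
\item One of $\Pi_q$ and $\Pi_{q+1}$ refines the other.
\end{enumerate}
If $\lambda=1$, then (a) and (b) remain true for pursuers within $\ell_0$ of the positions~\eqref{eq:pos}.
\end{lemma}
\begin{proof}
During the interval, distances between evaders change by at most $4\nu T\le\ell$. So each cluster has diameter at most $2\ell$, and different clusters are at least $(\Lambda-1)\ell$ apart.

(a) Even with a displacement of $\ell_0$, a resident is within $3\ell$ of $A_j$. Its distance from any other cluster is therefore at least $(\Lambda-4)\ell=\pi\ell/\alpha$, which exceeds $2(1+\nu)$. The lookout is at least this far from every cluster. From that distance, two members of a cluster subtend at most $\arcsin(2\alpha/\pi)\le\alpha$.

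(b) The pair has length at least $(\Lambda-1)\ell$, and $A_j$ lies on the segment from $P_j$ to $B_j$. This gives the claim for the exact position. If $\lambda=1$, both evaders are at least $(\Lambda-1)\ell$ from that position. A displacement of at most $\ell$ then changes each bearing by at most $\arcsin(\alpha/\pi)\le\alpha/2$.

(c) Let $\ell'$ be the scale of $\Pi_{q+1}$, and consider the time $(q+1)T$. If $\ell\le\ell'$, two evaders in one cluster of $\Pi_q$ are within $2\ell<\Lambda\ell'$, so they lie in one cluster of $\Pi_{q+1}$. If $\ell'<\ell$, two evaders in one cluster of $\Pi_{q+1}$ are within $\ell'<(\Lambda-1)\ell$, so they lie in one cluster of $\Pi_q$.
\end{proof}

\subsection{Assignments and handovers}
Call a partition \emph{usable} while (a) and (b) of Lemma~\ref{lem:clusters} hold for it. An \emph{assignment} for a partition is an injective map $f$ from the occupied clusters to the set formed by the lookout and the residents, such that $f(C)$ is not a resident of $C$.

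The team \emph{carries out} $f$ if each occupied cluster $C$ is guarded by $f(C)$ and the escort of each loose pair is aimed at its $B_j$. The other pursuers are \emph{idle}. Every evader is then seen, because it belongs to a loose pair or to an occupied cluster.

A \emph{chain} is an assignment obtained by ordering the occupied clusters as $C_1,C_2,\dots$, giving $C_1$ to the lookout, and giving $C_{i+1}$ to a resident of $C_i$. All residents of the last cluster of a chain are idle.

\begin{lemma}[Handovers]\label{lem:handover}
While a partition is usable, the team can pass from any assignment for it to any other within time $4\pi m$, keeping every evader in view.
\end{lemma}
\begin{proof}
In a \emph{handover}, an idle pursuer aims at an occupied cluster of which it is not a resident, and the former guard then becomes idle. This takes time at most $2\pi$. An idle pursuer always exists, since the lookout and the residents together outnumber the occupied clusters.

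Let $f$ be the current assignment and $g$ the desired one, and call $C$ \emph{wrong} if $f(C)\ne g(C)$. If $g(C)$ is idle for some wrong $C$, hand $C$ over to it. The number of wrong clusters decreases.

Otherwise, for each wrong $C$ we have $g(C)=f(C')$ for some $C'\ne C$, and $C'$ is wrong because $g$ is injective. So there are at least two wrong clusters, and $f$ and $g$ map the set of wrong clusters onto the same set of pursuers. An idle pursuer is a resident of at most one cluster, so we can hand some wrong cluster over to it. The number of wrong clusters is unchanged. The pursuer released is $g(C)$ for some wrong $C$, so the first case applies next.

At most $2m$ handovers are needed in all.
\end{proof}

\begin{lemma}[Change of scale]\label{lem:scale}
Let $\Pi$ refine $\Pi'$, and let both be usable. There are a chain $f$ for $\Pi$ and a chain $g$ for $\Pi'$ such that the team can pass from either to the other within time $2\pi m$, keeping every evader in view.
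\end{lemma}
\begin{proof}
\emph{The two chains.} Order the occupied clusters of $\Pi$ so that those inside the same cluster of $\Pi'$ are consecutive, and let $f$ be a chain with this order. Let $C'_1,\dots,C'_a$ be the clusters of $\Pi'$ met in this order, and let $C'_{a+1},\dots,C'_b$ be the remaining occupied clusters of $\Pi'$. For $i>a$, every pair inside $C'_i$ is loose for $\Pi$.

For $i\le a$, let $g(C'_i)$ be the pursuer to which $f$ gives the first cluster inside $C'_i$. It is the lookout if $i=1$, and a resident of $C'_{i-1}$ otherwise. If $b>a$, let $g(C'_{a+1})$ be a resident of the last cluster of $f$, or the lookout if $a=0$. This pursuer is idle under $f$. For $i>a+1$, let $g(C'_i)$ be any resident of $C'_{i-1}$. Then $g$ is a chain for $\Pi'$.

Pairs that are loose for $\Pi'$ are loose for $\Pi$, and their escorts keep them in view throughout.

\emph{From $f$ to $g$.} For $i\le a$, the pursuer $g(C'_i)$ is aimed at a member of $C'_i$, so it already guards $C'_i$. For $i=a+1,\dots,b$ in turn, let $g(C'_i)$ aim at $C'_i$. No evader is lost. The first of these pursuers is idle, and each later one leaves a pair inside $C'_{i-1}$, which is guarded by then.

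\emph{From $g$ to $f$.} First, all pursuers that are idle under $g$ take up their tasks under $f$. At the same time each $g(C'_i)$, $i\le a$, turns within $C'_i$ to the cluster given to it by $f$, and it sees all of $C'_i$ while doing so.

Then, for $i=b,b-1,\dots,a+1$ in turn, $g(C'_i)$ leaves $C'_i$ and takes up its task under $f$, if it has one. At that moment every resident of $C'_i$ is already aimed at its own pair, since it was idle under $g$ or moved in the preceding step. The other members of $C'_i$ belong to pairs that are loose for $\Pi'$. So all members of $C'_i$ stay in view.

Each direction takes at most $b+1\le m$ successive turns.
\end{proof}

\subsection{The main result}
\begin{theorem}[Capacity for $\nu\le1$]\label{thm:capacity}
Let $m\ge2$ and $0<\nu\le1$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Pursuers' guarantee.} For every $0<\alpha<\pi/2$, $m$ holonomic pursuers hold $2m-2$ evaders.
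\item \emph{Evaders' guarantee.} There is $\alpha_0(m,\nu)>0$ such that, if $\alpha\le\alpha_0$, then $2m-1$ evaders can make one of their number unseen in finite time, from every initial state and against every strategy.
\end{enumerate}
Hence $N=2m-2$ for $\alpha\le\alpha_0(m,\nu)$.
\end{theorem}

Part (i) and Theorem~\ref{thm:fast} give an exact speed threshold over an explicit range of half-angles.

\begin{corollary}\label{cor:one}
Let $m<n\le2m-2$ and $\alpha\le\pi/(2m+2)$. Then $m$ holonomic pursuers hold $n$ evaders if and only if $\nu\le1$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:capacity}}
\paragraph{The pursuers} Take $T=6\pi m$ in~\eqref{eq:scales}. At time $0$ there is one cluster, and the lookout guards it.

Suppose that at time $(q+1)T$ the team is carrying out an assignment for $\Pi_q$. By Lemma~\ref{lem:clusters}, both $\Pi_q$ and $\Pi_{q+1}$ are usable during the next period, and one refines the other. Lemma~\ref{lem:scale} supplies a chain for each. The team passes to the chain for $\Pi_q$ by Lemma~\ref{lem:handover}, and then to the chain for $\Pi_{q+1}$. This takes time at most $T$. By induction, every evader is seen at all times. The strategy is nonanticipative, which proves (i).

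\paragraph{The evaders} Let $n=2m-1$. Fix points $z_1,\dots,z_n$ in the unit disc, no three collinear and no two on a horizontal line. Let $\mathcal L$ consist of the lines through two of these points and the horizontal lines through one of them. Choose $c\in(0,1]$ such that each $z_i$ is at distance at least $c$ from each line of $\mathcal L$ not containing it. The points are then also at least $c$ apart.

Constants in $O(\cdot)$ depend only on these points, on $m$ and on $\nu$. We take $\eps>0$ small in terms of the same data, and put
\begin{equation}\label{eq:const}
\gamma=\frac c8,\qquad\kappa=\frac{\eps^2\nu}8,\qquad\alpha_0=\frac{\eps\kappa}8 .
\end{equation}
Let $\alpha\le\alpha_0$. Suppose, for a contradiction, that some strategy keeps all evaders in view.

\medskip\noindent\emph{Step 1: a full load.} The evaders meet at one point, which we take as the origin, at a time that we call $0$. Let
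\[
D=\max\{1,\|P_1(0)\|,\dots,\|P_m(0)\|\},\qquad L=\eps\nu D/4,
\]
and number the pursuers so that $\max\{1,\|P_m(0)\|\}=D$. Apply Lemma~\ref{lem:slow} to pursuer $m$ and the origin, and take the resulting direction as horizontal. The evaders move to the points $Lz_i$, arriving at time $t_1=L/\nu$.

The whole manoeuvre will end by the time $4L/\nu=\eps D$, and the evaders will stay within $2L\le\eps D$ of the origin. Every distance from a pursuer to an evader is therefore at most $2D$. Since $2\alpha D\le2\kappa D=\eps L$, the following hold throughout.
\begin{enumerate}[label=(P\arabic*)]
\item An evader seen by a pursuer is within $\eps L$ of that pursuer's axis.
\item Whenever pursuer $m$ sees an evader, its axis is within angle $5\eps$ of the horizontal.
\end{enumerate}
For small $\eps$, no pursuer can then see three evaders standing at points $Lz_i$, and pursuer $m$ cannot see two. There are $2(m-1)+1$ evaders. So at time $t_1$ pursuer $m$ sees exactly one evader, each other pursuer sees exactly two, and no evader is seen twice.

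\medskip\noindent\emph{Step 2: the attack.} Name the two evaders seen by pursuer $1$ as $A$ and $B$, so that its heading makes an acute angle with $B-A$. Let $\e_0$ be the direction of $B-A$ at $t_1$, and let $Z$ be the set of the other $2m-3$ evaders. From now on only $A$ moves. Write
\[
s=\|A-B\|,\qquad\varrho=\max\{1,\|P_1-B\|\}.
\]
First $A$ walks straight toward $B$ at speed $\nu$, until the first time $t_2$ at which $s=\kappa\varrho$. This time exists, because $0<\kappa\le\kappa\varrho\le\eps L$ while $s(t_1)\ge cL$. Moreover $s(t_2)\le\eps L$.

Then $A$ runs at speed $\nu$ along the circle about $B$, through the angle $\gamma$, and stops at a time $t_3$. The walk takes at most $2L/\nu$. The arc takes
\begin{equation}\label{eq:arc}
t_3-t_2=\gamma\kappa\varrho(t_2)/\nu\le\min\{L/\nu,\ \eps\varrho(t_2)\}.
\end{equation}
This confirms the bounds announced in Step~1.

On $[t_1,t_3]$ we have $\|P_1-B\|\le2s/\kappa$ and $\|P_1-A\|\le3s/\kappa$. If pursuer $1$ sees both $A$ and $B$, their distances from its axis sum to at most $5\alpha s/\kappa\le5\eps s/8$. Hence:
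\begin{enumerate}[label=(P\arabic*),start=3]
\item Whenever pursuer $1$ sees both $A$ and $B$, its axis is within angle $\eps$ of the line $AB$.
\end{enumerate}

\noindent\emph{Step 3: no other pursuer can take over.} Let $t^*$ be the first time in $[t_1,t_3]$ at which pursuer $1$ sees a member of $Z$, or its heading makes an angle of at least $\pi/3$ with $\e_0$. Put $t^*=t_3$ if there is no such time. Both conditions are closed and fail at $t_1$, so $t^*>t_1$.

On $[t_1,t^*)$ the set $Z$ is covered by pursuers $2,\dots,m$, who can see at most $2(m-2)+1=|Z|$ of its members in total. The subsets that they see therefore form a partition of $Z$ at each time. The times belonging to each possible partition form a relatively closed set. These sets are disjoint and finite in number, so the partition is constant.

By (P1) and (P2), every evader seen by pursuer $j\ge2$ is thus within $O(\eps L)$ of a fixed line $\Gamma_j$. This line passes through two members of $Z$, or is the horizontal through one. It is at distance at least $cL$ from $B$ and from $A(t_1)$.

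Consequently pursuer $1$ sees $B$ throughout $[t_1,t^*)$. It also sees $A$, except possibly when $A$ is within $O(\eps L)$ of some $\Gamma_j$. At such times $s\ge cL/2$, so they belong to the walk. Their total duration is $O(\eps L)$. Indeed, the signed distance from $A$ to $\Gamma_j$ is affine along the walk, and if it ever becomes $O(\eps L)$, it changes by at least $cL/2$ over a length of at most $2L$.

We claim that
\begin{equation}\label{eq:locked}
\text{on $[t_1,t^*]$ the heading of pursuer $1$ is within $O(\eps)$ of the direction of $B-A$.}
\end{equation}
By continuity it suffices to consider $t<t^*$. If pursuer $1$ sees both evaders at $t$, the claim follows from (P3), since the definition of $t^*$ excludes the opposite direction.

Otherwise let $t'<t$ be the last earlier time at which it saw both. Then $t-t'=O(\eps L)$ and $s(t')\ge cL/2$. At $t'$ it sees $A$, so $(A-P_1)\cdot\e(\theta_1)\ge0$, and therefore
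\[
\|B-P_1\|\ge(B-A)\cdot\e(\theta_1)\ge cL/4 .
\]
Between $t'$ and $t$ the pursuer moves by $O(\eps L)$, so the bearing of $B$ changes by $O(\eps)$. It sees $B$ at both times, so its heading changes by $O(\eps)$ as well. The direction of $B-A$ is constant during the walk, and~\eqref{eq:locked} follows.

At $t^*$, pursuer $1$ sees $B$, and its heading is within $\gamma+O(\eps)\le2\gamma$ of $\e_0$. Each member of $Z$ is within $2L$ of $B$, and at least $cL$ from the line through $B$ along $\e_0$. Its distance from the axis of pursuer $1$ is thus at least
\[
cL-4\gamma L-\eps L>\eps L,
\]
so by (P1) it is not seen by that pursuer. Neither condition in the definition of $t^*$ holds at $t^*$. Hence $t^*=t_3$.

\medskip\noindent\emph{Step 4: the contradiction.} Between $t_2$ and $t_3$ the direction of $B-A$ turns by $\gamma$. By~\eqref{eq:locked}, the heading of pursuer $1$ turns by at least $\gamma-O(\eps)$. But this pursuer sees $B$ at both times. By~\eqref{eq:arc} and Lemma~\ref{lem:slow}, applied at $t_2$ with $O=B$, its heading turns by at most $2(\alpha+\pi\eps)$. For small $\eps$ these bounds are incompatible, which proves (ii). \qed

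\begin{remark}[Why the nearer evader moves]
The walk may have to cross the other pursuers' lines of sight. During a crossing, pursuer $1$ needs to see only the evader that stands still. If it were next to that evader, it could turn to a new partner. Moving the nearer evader leaves it tied to a distant point, and this is what gives~\eqref{eq:locked}.
\end{remark}

\begin{remark}[Initial states and equal speeds]
If $\nu<1$, the escorts' positions in~\eqref{eq:pos} move at speed less than $1$, so they can be reached from any state. The lookout can likewise get as far from the evaders as it needs. Hence, from every initial state, the team keeps $2m-2$ evaders in view at all sufficiently late times. In this case $\lambda>0$, and the strategy never relies on seeing an evader at an apex. If $\nu=1$, then $\lambda=0$. Each escort sits on $A_j$ and copies its velocity, and the apex convention is used.
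\end{remark}

\section{Comparison with a Reeds--Shepp team}\label{sec:RS}
An escort must move sideways to stay on the line of its pair, and a car that looks along that line cannot do so. The cars can, however, leave their tasks one at a time in order to drive. For slow evaders this costs one extra lookout.

\begin{theorem}[Reeds--Shepp pursuers]\label{thm:RS}
If $m\ge3$ and $\nu\le1/(4m)$, then $\NRS\ge2m-4$ for every $0<\alpha<\pi/2$. If also $\alpha\le\alpha_0(m,\nu)$, then $2m-4\le\NRS\le2m-2$.
\end{theorem}

The proof is in Appendix~\ref{app:RS}. The bound on $\nu$ does not involve $\alpha$, so the theorem applies far above the critical speed, which is at most $\sin m\alpha$ for narrow cones. Table~\ref{tab:compare} collects the results for the two kinds of team.

\begin{table}[htbp]
\centering\small
\caption{Critical speed and capacity of $m$ pursuers with half-angle $0<\alpha<\pi/2$.}
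\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}X l >{\raggedright\arraybackslash}X@{}}
\toprule
Quantity and range & Holonomic & Reeds--Shepp\\
\midrule
Critical speed, $m\alpha<\pi/2$ & $\sin m\alpha$ & between $\sin\alpha$ and $\sin m\alpha$\\
Critical speed, $\pi/2\le m\alpha<\pi$ & $\sin\alpha/\sin(\pi/m-\alpha)$ & the same\\
Capacity, $m=1$ & $\infty$, $1$ or $0$ & the same\\
Capacity, $m\ge2$, $\nu\le1$, $\alpha\le\alpha_0(m,\nu)$ & $2m-2$ & between $m$ and $2m-2$; at least $2m-4$ if $\nu\le1/(4m)$\\
Capacity, $\nu>1$, $\alpha\le\pi/(2m+2)$ & $m-1$ or $m$ & $m-1$ or $m$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion}\label{sec:concl}
Both thresholds of the one-evader game have counterparts for holonomic teams. The threshold $\sin\alpha$ becomes the critical speed~\eqref{eq:nuc}, up to which the number of evaders does not matter. It exceeds the pursuers' own speed as soon as $m\alpha>\pi/2$, and in that range it is attained by Reeds--Shepp cars. The threshold $1$ becomes the speed at which sufficiently narrow cones lose about half their capacity, from exactly $2m-2$, for $m\ge2$, to $m-1$ or $m$.

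Several questions remain. We have not decided whether $m\ge2$ narrow cones can hold exactly $m$ faster evaders. For Reeds--Shepp teams with $m\ge2$, we have only bounds on the critical speed when $m\alpha<\pi/2$, and for $m\ge3$ only bounds on the capacity of narrow cones when $\nu\le1$. We have not estimated $\alpha_0$, or found the capacity just above the critical speed for $m\ge2$. Optimal escape times and sensors of finite range are not treated here.

\appendix
\section{Proof of Theorem~\ref{thm:RS}}\label{app:RS}
The upper bound follows from Theorem~\ref{thm:capacity}(ii). For the lower bound, use the construction of Section~\ref{sec:slow} with $m-2$ pairs, their escorts and a lookout. Add a \emph{reserve} car, which has the same prescribed position as the lookout and is normally idle. Since $\nu\le1/12$, we have $\lambda=1$ in~\eqref{eq:pos}, and all prescribed positions move at speed at most $3\nu$. Each car starts at its prescribed position. It pivots except during the drives described below.

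\paragraph{Freeing one car} Put $T_0=6\pi m$. While a partition is usable, any one car can be made idle within time $T_0$, with every evader kept in view.
\begin{itemize}
\item The reserve is already idle.
\item The lookout passes its cluster, if it has one, to the reserve.
\item For a resident of a cluster $C$, the team passes to a chain ending with $C$, by Lemma~\ref{lem:handover}.
\item For the escort of a loose pair, the team first passes to a chain. Two cars are then idle: the reserve, and either a resident of the last cluster or, if no cluster is occupied, the lookout. Each of them can guard any unoccupied cluster. They take those of the two clusters containing $A_j$ and $B_j$ that are unoccupied. The occupied ones are guarded already.
\end{itemize}
Afterwards the car takes up its task again, if it has one, within time $2\pi$. The temporary tasks are then dropped, and the team is again carrying out an assignment.

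\paragraph{The schedule} Choose $T$ so large that
\begin{equation}\label{eq:slot}
\frac{T-T_0}{m}\ge\frac{3T}{4m}+T_0+3\pi+2,
\end{equation}
and define the scales by~\eqref{eq:scales} with this $T$. The first $T_0$ time units of each period are used to change the partition, as in the proof of Theorem~\ref{thm:capacity}(i). The rest is divided into $m$ equal slots, one for each car, in a fixed order.

The \emph{goal} of a car is its prescribed position at the start of its slot. In the slot the car is made idle, and it notes the vector from its position to the goal. It pivots to the direction of that vector, drives its length, and returns to its task. It ends the drive within distance $1$ of the goal, and then stays within distance $2$ of it.

Successive goals of a car differ by at most $3\nu T\le3T/(4m)$. So each drive has length at most $3T/(4m)+2$, and by~\eqref{eq:slot} everything fits into the slot.

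Whenever a car has a task, it is within $6\nu T+2\le4T=\ell_0$ of its prescribed position. Lemma~\ref{lem:clusters} therefore applies, and with it Lemmas~\ref{lem:handover} and~\ref{lem:scale}. Induction over the periods shows that all $2m-4$ evaders are seen at all times. \qed

\end{document}
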